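# How Many Simpson Reversals Fit Inside a Hölder Interval?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hölder bound of Assaad et al. (2021) confines a treatment effect to an interval of half-width $W$ around the unadjusted estimate. Suppose the components of the hidden confounder are measured and adjusted for one at a time. We ask how often the estimate can reverse, passing from above $d/2$ to below $-d/2$ or back. The critical size is $d=W$. Larger reversals are bounded in number, however poor the overlap. For smaller ones that fit inside the sharp form of the interval, the largest number compatible with propensities in $[\eta,1-\eta]$ is asymptotic to $\log(1/\eta)/I$, and we determine $I$. When the unadjusted estimate is near zero, $I=\log\frac{W+d}{W-d}$. We also extend the Hölder bound to $n$ successive adjustments, using a sharp $n$-step inequality for transforms of bounded martingales. It follows that change-in-estimate covariate selection stops after a number of steps that does not depend on the number of candidates.

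## 1. Introduction

A sensitivity interval that contains zero warns that adjusting for an unobserved confounder $U$ could reverse a study's conclusion. Confounders, however, are usually discovered gradually, and each new one can overturn the previous analysis. Without restrictions on the distribution, this can happen any number of times (Pearl, 2014; Dai & Wang, 2025).

Assaad et al. (2021) restrict $U$ through a total variation distance and a supremum deviation of the outcome regression. These parameters limit where the sequence of adjusted estimates can end. We ask what they imply about how often it changes sign. Our contributions are as follows:

1. We find the threshold between boundedly and unboundedly many reversals. In the unbounded regime we find the exact exponential rate at which reversals use up overlap, for every value of the unadjusted estimate.
2. We give an $n$-step version of the Hölder bound. It is attained when the total variation parameter is as large as overlap allows, and is sharp up to one copy of the Hölder bound otherwise.
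3. For outcomes in $[0,1]$, we show that at most $\log(2/\eta)/\log\frac{1+d}{1-d}$ successive adjustments can each move the estimate by $d$. The leading constant is optimal.

## 2. Methods

### 2.1 Basic setup

Let $T\in\{0,1\}$ be the treatment, $Y$ an integrable outcome, and $U=(U_1,\dots,U_n)$ the confounder. The components of $U$ may be vectors and may be arbitrarily dependent. Conditioning on observed covariates is left implicit. All quantities are population quantities.

**Assumption 1 (Latent ignorability).** $E[Y|do(t)]=E\big[E[Y|t,U]\big]$.

**Assumption 2 (Overlap).** $\eta\le p(t|U)\le1-\eta$ almost surely, where $\eta>0$.

After $k$ components have been measured, the adjusted mean and the adjusted effect are
$$\theta_k(t)\triangleq E\big[E[Y|t,U_1,\dots,U_k]\big],\qquad \tau_k\triangleq\theta_k(1)-\theta_k(0).$$
Thus $\tau_0=\tau_{\rm igno}$ is the unadjusted estimate and $\tau_n=\tau_{\rm ATE}$. Assumption 1 is used only for this last identification.

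Write $\pi_t=\Pr(T=t)$, let $P_t$ be the law of $U$ given $T=t$, and let $D=TV[P_0,P_1]\in(0,1)$. The treatment sensitivity parameter is
$$\delta_t\triangleq TV[p(U|t),p(U)]=(1-\pi_t)D.$$
Let $M_t>0$ be an upper bound on the outcome sensitivity parameter $\sup_u|E[Y|t,u]-E[Y|t]|$. Assaad et al. (2021, Corollaries 1 and 2) prove
$$|\theta_n(t)-\theta_0(t)|\le B_t\triangleq2\delta_tM_t,\qquad |\tau_{\rm ATE}-\tau_{\rm igno}|\le W\triangleq B_0+B_1.\tag{1}$$

A model has **$N$ reversals of size $d$** if there are indices $k_0<\dots<k_N$ at which $\tau_{k_j}$ alternates in sign and $|\tau_{k_j}|\ge d/2$. Fix $\pi_1,D,M_0,M_1,\tau_{\rm igno}$ and $d>0$. Let $N(\eta)$ be the largest number of such reversals, over all $n$ and all models with these parameters that satisfy Assumption 2. Constants in $O(\cdot)$ may depend on the fixed parameters.

### 2.2 The number of reversals

Define
$$c\triangleq\min\Big\{1,\frac{1-D}{D}\Big\},\qquad r\triangleq\frac dW,\qquad z\triangleq\Big(\frac{2|\tau_{\rm igno}|}{W}-c\Big)_+.$$
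When $z+r<1$, let
$$I(z,r)\triangleq\min_{\frac{1-z+r}{2}<s\le1}\;s\left[\operatorname{artanh}\Big(1-\frac{1-z-r}{s}\Big)-\operatorname{artanh}\Big(1-\frac{1-z+r}{s}\Big)\right].\tag{2}$$

**Theorem 1.** *If $z+r>1$, then $\sup_\eta N(\eta)<\infty$. If $z+r<1$, then*
$$N(\eta)=(1+o(1))\,\frac{\log(1/\eta)}{I(z,r)}\qquad\text{as }\eta\to0.$$

Proofs are in the Supplementary Material (Section A).

The condition $z+r<1$ says that
$$d<W\qquad\text{and}\qquad|\tau_{\rm igno}|+\frac d2<\frac{1+c}{2}\,W.$$
For $D\le1/2$, the second inequality says that $[-d/2,d/2]$ lies in the interior of the Hölder interval. For $D>1/2$ that interval can be shortened by the factor $(1+c)/2$, and the same reading applies. The first inequality is specific to repeated reversals. Although the Hölder interval has width $2W$, only swings of at most half that width can be repeated arbitrarily often.

Asymptotically, each reversal costs a factor $e^{I}$ in overlap. The variable $s$ in (2) also has a meaning. In the extremal models, subgroups with extreme propensities take turns driving the oscillation, and a fraction $s$ of them is active at any time.

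### 2.3 Special cases

When $z=0$, the minimum in (2) is at $s=1$. For unadjusted estimates near zero we can also improve the error term.

**Corollary 1.** *If $|\tau_{\rm igno}|<cW/2$ and $d<W$, then*
$$N(\eta)=\frac{\log(1/\eta)}{\log\frac{W+d}{W-d}}+O(1).$$

In this range, the four sensitivity parameters affect the rate only through the half-width $W$.

### 2.4 Bounds for a fixed number of adjustments

For $0<\alpha\le1/2$, set $\Phi_1(\alpha)=1$ and, for $n\ge2$,
$$\Phi_n(\alpha)\triangleq1+2(n-1)\tanh\frac{\log(1/(2\alpha))}{2(n-1)}.$$
Extend $\Phi_n$ to $(1/2,1)$ by $\alpha\Phi_n(\alpha)=(1-\alpha)\Phi_n(1-\alpha)$.

**Theorem 2.** *Fix $t$ and suppose $\eta\le p(t|U)\le\bar\eta$, where $0<\eta<\pi_t<\bar\eta\le1$. Put*
$$\alpha=\frac{\delta_t\eta}{\pi_t-\eta},\qquad\beta=\frac{\delta_t\bar\eta}{\bar\eta-\pi_t}.$$
*Then $\alpha+\beta\le1$ and*
$$\sum_{k=1}^n|\theta_k(t)-\theta_{k-1}(t)|\le B_t\cdot\frac{\Phi_n(\alpha)+\Phi_n(\beta)}2.\tag{3}$$
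*For every $n$ and all parameters with $\bar\eta<1$ and $\alpha+\beta\le1$, some model comes within $B_t$ of this bound. If $\alpha+\beta=1$, some model attains it.*

Since $\Phi_1\le1$, the case $n=1$ recovers (1).

### 2.5 Selection strategies

Forward change-in-estimate selection accepts a covariate if it changes the current estimate by at least a threshold (see Maldonado & Greenland, 1993). The next result limits how long this can continue on the difference scale. It requires no sensitivity parameters.

**Corollary 2.** *Let $Y\in[0,1]$, let Assumption 2 hold, and let $0<d<1$. If $k_0<\dots<k_m$ satisfy $|\tau_{k_j}-\tau_{k_{j-1}}|\ge d$ for every $j$, then*
$$m\le\frac{\log\big(2(1-\eta)/\eta\big)}{\log\frac{1+d}{1-d}}.\tag{4}$$
*For each $d$, binary-outcome models attain this bound up to a factor $1+o(1)$ as $\eta\to0$.*

The bound holds from any initial adjustment set, for any order of the candidates, and also when candidates are offered in groups.

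## 3. Related Work

The confounding needed for a single reversal has been studied since Cornfield et al. (1959); see Ding & VanderWeele (2016). Assaad et al. (2021) and Chernozhukov et al. (2021) bound the bias by writing it as an inner product of a treatment term and an outcome term. We start from the same identity.

Pearl (2014) and Dai & Wang (2025) construct arbitrarily long sequences of Simpson reversals. They do not determine how many of a given size are possible under overlap or sensitivity constraints. Our definition concerns the average adjusted effect. Our upper bounds therefore also cover reversals that occur, with the stated margin, in every stratum at once. Our lower bounds concern the average only.

D'Amour et al. (2021) show that overlap bounds the divergence between $P_0$ and $P_1$, and hence the total information about treatment carried by successive covariates. The view of overlap as a finite budget comes from their work.

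Dubins (1962) bounds the probability that a nonnegative martingale crosses a fixed band many times; see also Leike & Hutter (2014). Lemma 1 below is the classical extremal construction for such inequalities. Those inequalities concern individual paths. Here only an average under a different measure must oscillate, so units can use different bands and take turns. This is why (2) can be minimized at $s<1$.

Our upper bounds use the concave-majorant method of Burkholder (1984). Sharp inequalities for transforms of bounded martingales with an unrestricted number of steps are well developed (Osękowski, 2012; Stolyarov et al., 2023). We regard the limit $n\to\infty$ of Lemma 3 as part of that theory. That limit bounds $N(\eta)$ with $2r$ in place of $I(z,r)$. Since $2r<I(z,r)$ always, it gives the wrong constant, and it does not detect the threshold $d=W$. To our knowledge, the rate (2) and the exact dependence on $n$ in Lemma 3 are new.

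## 4. Examples

### 4.1 Dependence on the unadjusted estimate

Take $\pi_1=D=M_0=M_1=1/2$, so that $W=1/2$, and let $d=0.2$.

- If $|\tau_{\rm igno}|\le0.25$, each reversal asymptotically costs a factor $7/3$ in overlap.
- If $|\tau_{\rm igno}|=0.35$, the minimizer is $s\approx2/3$ and the factor is about $2.57$. Without taking turns ($s=1$), it would be $3$.
- If $|\tau_{\rm igno}|>0.4$, no reversal of this size is possible.

### 4.2 Bounded outcomes

For $Y\in[0,1]$ and $\pi_1=1/2$, Cauchy–Schwarz and the $\chi^2$ bound of D'Amour et al. (2021) give $2md\le\sqrt{1/(\eta(1-\eta))-4}$. The table compares the resulting limits on $m$ for $d=0.2$.

| $\eta$ | Cauchy–Schwarz | Corollary 2 |
|---|---|---|
| 0.05 | 10 | 8 |
| 0.01 | 24 | 13 |
| 0.001 | 78 | 18 |

## 5. Conclusions

The Hölder half-width is the critical size for repeated Simpson reversals. Below it, we have found the exact rate at which reversals use up overlap. Several questions remain:

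1. How does $N(\eta)$ behave on the boundary $z+r=1$?
2. What is the exact maximum in (3) when $\alpha+\beta<1$?
3. The extremal models use high-order interactions. How many reversals are possible with a logistic propensity and an additive outcome model?
4. How does sampling error change Corollary 2?

## A. Supplementary Material

### A.1 Martingale lemmas

All martingales in this subsection take values in $[-1,1]$.

**Lemma 1.** *Let $x_0=0$, $x_1,\dots,x_{n-1}\in(-1,1)$ and $x_n\in[-1,1]$. Put $e_k=\operatorname{sign}(x_k-x_{k-1})$. Some martingale starting at $0$ follows the path $x$ with probability*
$$\prod_{k=1}^n\frac{1+e_kx_{k-1}}{1+e_kx_k}.$$
*If $|x_n|<1$, this is at least $e^{-\ell(x)}$, where $\ell(x)=\sum_k|\operatorname{artanh}x_k-\operatorname{artanh}x_{k-1}|$.*

*Proof.* From $x_{k-1}$, move to $x_k$ with probability equal to the $k$-th factor. Otherwise jump to $-e_k$ and stay there. This preserves the mean. Minus the logarithm of the $k$-th factor is
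$$|\operatorname{artanh}x_k-\operatorname{artanh}x_{k-1}|+\tfrac12\log\frac{1-x_k^2}{1-x_{k-1}^2}.$$
The last terms sum to $\frac12\log(1-x_n^2)\le0$. ∎

**Lemma 2.** *Let $0\le-a\le b<1$, and set*
$$\lambda=\frac2{1-b^2},\quad\mu=\frac2{1-a^2},\quad K_b=\lambda b-2\operatorname{artanh}b,\quad K_a=2\operatorname{artanh}a-\mu a.$$
*Suppose $K\triangleq K_a+K_b\ge\lambda-\mu$. For every martingale $f$ and $m\ge1$, the sum $S=\sum_{j=1}^m(\lambda f_{2j-1}-\mu f_{2j})$ satisfies*
$$Ee^S\le2e^{\lambda+\mu}\,m\,e^{mK}.$$

*Proof.* Define
$$\varphi(x)=\begin{cases}1+x,&x\le b,\\ e^{\lambda x-K_b}(1-x),&x\ge b,\end{cases}\qquad\psi(x)=\begin{cases}e^{-\mu x-K_a}(1+x),&x\le a,\\1-x,&x\ge a.\end{cases}$$
The two pieces of $\varphi$ have equal values and slopes at $b$. For $x>b$, the sign of $\varphi''$ is that of $\lambda(1-x)-2\le0$. Hence $\varphi$ is concave, and by reflection so is $\psi$. Also $1-|x|\le\varphi(x)\le2$.

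Let $R=\log(\varphi/\psi)$, extended continuously to $\pm1$. It equals $\mu x+K_a$ on $[-1,a]$, $2\operatorname{artanh}x$ on $[a,b]$, and $\lambda x-K_b$ on $[b,1]$. We claim that
$$\lambda x-K_b\le R(x)\le\mu x+K_a.$$
The left inequality holds because $R'\le\lambda$ everywhere. The right one holds on $[-1,0]$ because $R'\le\mu$ there. On $[0,1]$ the function $R$ is convex, so it remains to check $x=1$. There the inequality is the hypothesis on $K$.

Thus $e^{-\mu x}\varphi\le e^{K_a}\psi$ and $e^{\lambda x}\psi\le e^{K_b}\varphi$. Apply these alternately, backwards from time $2m$, with the conditional Jensen inequality between applications. This gives $E[e^S\varphi(f_{2m})]\le2e^{mK}$.

Now use this bound for the martingale $(1-1/m)f$. Its terminal value of $\varphi$ is at least $1/m$, and its sum differs from $S$ by at most $\lambda+\mu$. ∎

**Lemma 3.** *Let $f_0,\dots,f_n$ be a martingale and let $g=\sum_{k=1}^n\varepsilon_k(f_k-f_{k-1})$ for fixed signs $\varepsilon_k=\pm1$. Let $v\in[0,1]$ be a random variable with mean $\alpha>0$.*

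*(i) If $f_0=0$ and $\alpha<1$, then $E[vg]\le\alpha\Phi_n(\alpha)$. For every $n$ and $\alpha$, equality holds for some $f$ and some indicator $v$, with $\varepsilon_k=(-1)^{k-1}$.*

*(ii) For arbitrary $f_0$, we have $E[vg]\le2n\alpha\tanh\frac{\log(2/\alpha)}{2n}$.*

*Proof.* We charge a fee $\kappa$ for each step except the last, and construct a majorant adapted to this fee.

**Step 1: the majorant.** For $\rho\in[0,1)$, put $\gamma=1-\rho^2$ and $\kappa=2\rho-2\gamma\operatorname{artanh}\rho$. Convexity of $\operatorname{artanh}$ on $[0,1)$ gives
$$2x\le\kappa+\gamma\log\frac{1+x}{1-x}\qquad(0\le x<1).\tag{5}$$
In particular $\kappa\ge0$.

Let $h(s)=\gamma e^{s/\gamma-1}$ for $s\le\gamma$, and $h(s)=s$ for $s\ge\gamma$. This function is $C^1$ and increasing. It satisfies $h(s)\ge s_+$ and $h'(s)/h(s)=1/\max(s,\gamma)$. For $|x|\le1$ define
$$G(x,y)=\tfrac12(1-|x|)\,h(1+|x|+y)+\tfrac14(|x|+y)_+^2.$$
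Then $G$ is nonnegative and nondecreasing in $y$, and
$$G(x,y)=\tfrac14\big[(1+y)^2+1-x^2\big]\qquad\text{when }y\ge-|x|.\tag{6}$$
Hence $G(x,y)\ge y_+$.

**Step 2: the one-step inequality.** Let $H_\sigma(x)=G(x,\sigma-1+x)$. We claim that for every $\sigma$ there is a concave function $C_\sigma$ on $[-1,1]$ with
$$\max\{H_{\sigma-\kappa}(x),\,(\sigma-1+x)_+\}\le C_\sigma(x)\le H_\sigma(x).\tag{7}$$
By Step 1, both terms in the maximum are at most $H_\sigma$. If $\sigma\ge1$, then $H_\sigma$ is affine by (6), and we take $C_\sigma=H_\sigma$.

For $\sigma<1$, put $L(x)=\frac12(1+x)h(\sigma)$ and take $C_\sigma=\min(L,H_\sigma)$. Three facts need checking.

*First, $(\sigma-1+x)_+\le L(x)$.* This holds at $x=\pm1$, and the left side is convex.

*Second, $H_{\sigma-\kappa}\le L$.* For $x\le0$ this follows from the monotonicity of $h$. For $x\ge0$ with $\sigma-\kappa+2x\le1$, the bound $h'/h\le1/\gamma$ and (5) give
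$$H_{\sigma-\kappa}(x)=\tfrac12(1-x)h(\sigma-\kappa+2x)\le\tfrac12(1-x)h(\sigma)\max\{1,e^{(2x-\kappa)/\gamma}\}\le L(x).$$
For larger $x$, the function $H_{\sigma-\kappa}$ is affine with slope $(\sigma-\kappa)/2\le h(\sigma)/2$, so it stays below $L$.

*Third, $C_\sigma$ is concave.* The difference $\Delta=H_\sigma-L$ vanishes on $[-1,0]$. On $[0,1]$ it is $C^1$, with $\Delta'(0+)=h'(\sigma)-h(\sigma)\ge0$. Its second derivative there:

- has the sign of $\rho^2-x$ when $\sigma+2x<\gamma$;
- equals $-2$ when $\gamma<\sigma+2x<1$;
- vanishes when $\sigma+2x>1$.

So for some $x^*\in[0,1)$, the function $\Delta$ is convex and nonnegative on $[0,x^*]$, and concave on $[x^*,1]$. Therefore $\min(\Delta,0)$ is zero up to $x^*$, and is concave and nonincreasing afterwards. It is thus concave on $[-1,1]$, which proves (7).

**Step 3: iteration.** Fix $y$ and let $y_k=y+\sum_{j\le k}\varepsilon_j(f_j-f_{j-1})-\kappa k$. Given the past, apply (7) and Jensen's inequality to $\varepsilon_kf_k$, with $\sigma=1+y_{k-1}-\varepsilon_kf_{k-1}$. Since $G$ is even in $x$, both $G(f_k,y_k)$ and $(y_k+\kappa)_+$ have conditional mean at most $G(f_{k-1},y_{k-1})$. Hence $E(y+g-\kappa(n-1))_+\le EG(f_0,y)$, and so
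$$E[vg]\le\alpha\big(\kappa(n-1)-y\big)+EG(f_0,y).\tag{8}$$

**Step 4: part (i).** Let $\alpha\le1/2$. For $n=1$ the bound follows from $|g|\le1$, and a fair sign attains it. For $n\ge2$, take $y=\gamma(1+\log2\alpha)-1\le0$, so that $G(0,y)=\gamma\alpha$. Then (8) reads
$$E[vg]/\alpha\le1+\kappa(n-1)+\gamma\log\frac1{2\alpha}.$$
With $\rho=\tanh\frac{\log(1/(2\alpha))}{2(n-1)}$, the right side is $\Phi_n(\alpha)$.

For equality, apply Lemma 1 to the path with $x_k=(-1)^{k-1}\rho$ for $1\le k<n$ and $x_n=(-1)^{n-1}$. It is followed with probability $\frac12\big(\frac{1-\rho}{1+\rho}\big)^{n-1}=\alpha$. On this event $g=1+2(n-1)\rho$.

For $\alpha>1/2$, both claims follow from $E[vg]=E[(1-v)(-g)]$ on replacing $f$ by $-f$.

**Step 5: part (ii).** We have $G(x,y)\le\frac12\gamma^2e^{(2+y)/\gamma-2}$ everywhere:

- For $y\le-|x|$, use $h(s)\le\gamma e^{s/\gamma-1}$ and $(1-|x|)e^{|x|/\gamma}\le\gamma e^{1/\gamma-1}$.
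- For $-|x|<y\le0$, (6) gives $G(x,y)\le G(y,y)$, which the first case covers.
- For $y>0$, (6) gives $G\le e^y/2$, and $\gamma e^{1/\gamma-1}\ge1$.

Choose $y$ so that this bound equals $\gamma\alpha$. Then (8) gives
$$\frac{E[vg]}\alpha\le\kappa(n-1)+2-\gamma+\gamma\log\frac\gamma{2\alpha}=\kappa n+\gamma\Big[\frac{1-\rho}{1+\rho}+2\log(1+\rho)+\log\frac1{2\alpha}\Big].$$
The sum of the first two terms in brackets increases to $\log4$ as $\rho\to1$. So $E[vg]/\alpha\le\kappa n+\gamma\log(2/\alpha)$. Take $\rho=\tanh\frac{\log(2/\alpha)}{2n}$. ∎

### A.2 Proof of Theorem 1

Replacing $Y$ by $-Y$ if necessary, assume $\tau_{\rm igno}\le0$. Put $\zeta=2|\tau_{\rm igno}|/W$.

**Step 1: a decomposition.** Under $P_t$, the process
$$f_k^t=(2t-1)\,\frac{E[Y|t,U_1,\dots,U_k]-E[Y|t]}{M_t}$$
is a martingale in $[-1,1]$ starting at $0$. Let $A_t=(P_{1-t}-P_t)_+/D$, which is a probability measure. The marginal law of $U$ is $P_t+\delta_t(A_t-A_{1-t})$. Therefore
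$$\frac{2\tau_k}W=F_k^+-F_k^--\zeta,\qquad F_k^+=\sum_t\frac{B_t}WE_{A_t}f_k^t,\qquad F_k^-=\sum_t\frac{B_t}WE_{A_{1-t}}f_k^t.\tag{9}$$

Clearly $|F_k^\pm|\le1$. The measure $P_t-DA_{1-t}$ is positive with mass $1-D$, and $E_{P_t}f^t_k=0$. Hence $|F_k^-|\le c$.

Let $g$ be any transform of $f^t$ by signs. Orthogonality of the increments gives $(E_{A_{1-t}}g)^2\le E_{P_t}g^2/D\le1/D$. Thus
$$\sum_k|F_k^--F_{k-1}^-|\le D^{-1/2}.\tag{10}$$

**Step 2: the case $z+r>1$.** If $z>0$, then $2\tau_k/W\le1+c-\zeta=1-z<r$ for all $k$, so there is no reversal. If $z=0$, then $r>1$, and each reversal changes $F^-$ by at least $2r-2$. By (10), $N(\eta)\le D^{-1/2}/(2r-2)$.

From now on, assume $z+r<1$.

**Step 3: the minimizer in (2).** Write
$$b=1-\frac{1-z-r}s,\qquad a=1-\frac{1-z+r}s,$$
so that $a<b$. The objective diverges at the left end of the range of $s$, so a minimizer exists. The derivative of the objective is $\chi(b)-\chi(a)$, where
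$$\chi(x)=\operatorname{artanh}x+\frac1{1+x}.$$
At a minimizer, therefore, $\chi(b)\le\chi(a)$, with equality if $s<1$.

The function $\chi$ is strictly decreasing on $(-1,0]$ and strictly increasing on $[0,1)$. It also satisfies $\chi(-x)>\chi(x)$ for $x>0$. It follows that $a<0$. It also follows that $b\ge-a$: if $s=1$ then $a+b=2z$, while if $s<1$ then $b>0$ and $\chi(b)=\chi(a)>\chi(-a)$. The inequality $b\ge-a$ means $s\ge1-z$. So $z=0$ forces $s=1$ and $b=-a=r$.

With $\lambda,\mu,K$ as in Lemma 2, we have
$$K-(\lambda-\mu)=2[\chi(a)-\chi(b)]\ge0,$$
with equality if $s<1$. So Lemma 2 applies. Moreover,
$$\lambda(z+r)-\mu(z-r)=(1-s)(\lambda-\mu)+s(\lambda b-\mu a)=K+2I(z,r).\tag{11}$$

**Step 4: the upper bound.** Suppose there are $N\ge2$ reversals, and let $m=\lfloor N/2\rfloor$. There are indices $i_1<j_1<\dots<i_m<j_m$ with $\tau_{i_l}\ge d/2$ and $\tau_{j_l}\le-d/2$. By (9),
$$\lambda F^+_{i_l}-\mu F^+_{j_l}\ge(\lambda+\mu)r+(\lambda-\mu)(\zeta+F^-_{i_l})+\mu(F^-_{i_l}-F^-_{j_l}).$$
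The middle term is at least $(\lambda-\mu)z$. This follows from $F^-\ge-c$ when $z>0$, and from $\lambda=\mu$ when $z=0$.

Put $S_t=\sum_l(\lambda f^t_{i_l}-\mu f^t_{j_l})$. Summing over $l$ and using (10) and (11),
$$\sum_t\frac{B_t}WE_{A_t}S_t\ge m(K+2I)-\mu D^{-1/2}.$$
Overlap gives $dA_t/dP_t\le1/(D\pi_{1-t}\eta)$. By Jensen's inequality and Lemma 2,
$$E_{A_t}S_t\le\log E_{A_t}e^{S_t}\le\log(1/\eta)+mK+\log m+O(1).$$
Hence $2mI\le\log(1/\eta)+\log m+O(1)$, which proves the upper bound.

**Step 5: realizing prescribed estimates.** Fix an offset $q\in[0,c)$. Let $x^{(1)},\dots,x^{(J)}$ be $n$-step paths in $(-1,1)$ starting at $0$, each with $\ell(x^{(i)})\le\ell$. We construct a model with the prescribed parameters in which
$$\frac{2\tau_{k+1}}W=\frac1J\sum_ix_k^{(i)}+q-\zeta\qquad(1\le k\le n).\tag{12}$$
Both propensities will be at least $c'e^{-\ell}$, where $c'>0$ depends only on $\pi_1$, $D$ and $q$.

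Draw $i$ uniformly from $\{1,\dots,J\}$, and let $\xi$ be the martingale of Lemma 1 for $x^{(i)}$. Let $\nu$ be the law of $(i,\xi)$, and let $\nu^*$ be the law of $(i,x^{(i)})$. Then $\nu^*\le e^\ell\nu$.

Introduce a label $Z\in\{0,1,2\}$. Let $Q$ give these labels the probabilities $\omega,\omega,1-2\omega$, and let $Q_j$ be the point mass at $j$. Set $U_1=(Z,i)$, $U_{k+1}=\xi_k$, and
$$P_t=(1-D)\,Q\otimes\nu+D\,Q_{1-t}\otimes\nu^*.$$
Together with $\pi_1$, this defines the law of $(T,U)$. We have $TV[P_0,P_1]=D$ and $A_t=Q_t\otimes\nu^*$. Both likelihood ratios are at most $1+De^\ell/((1-D)\omega)$, which gives the bound on the propensities.

Define $f^t$ to be $\xi_n$ on $\{Z=t\}$, to be $-q$ on $\{Z=1-t\}$, and to be
$$q\,\frac{D+(1-D)\omega}{(1-D)(1-2\omega)}$$
on $\{Z=2\}$. Since $q<c$, we can fix $\omega>0$ so small that $|f^t|\le1$. By construction $E_{P_t}f^t=0$.

Generate $Y$ from $(T,U)$ and independent noise, with
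$$E[Y|t,U]=\bar y_t+(2t-1)M_tf^t,\qquad \bar y_1-\bar y_0=\tau_{\rm igno}.$$
Given $T=t$ and $Z=t$, the pair $(i,\xi)$ has law $\nu$. So $f^t_{k+1}=\xi_k$ on $\{Z=t\}$, and (9) gives (12).

**Step 6: the lower bound.** Let $s,a,b$ be as in Step 3. Choose $q\in[0,c)$ near $\min(\zeta,c)$, a resting point $x_\circ<1$ near $1$, and a rational $s'=j/J\le1$ near $s$. Define $a'$ and $b'$ by
$$(1-s')x_\circ+s'b'=\zeta-q+r,\qquad(1-s')x_\circ+s'a'=\zeta-q-r.$$
These choices make $(a',b')$ as close to $(a,b)$ as we wish.

Let $n$ be a multiple of $J$, and split time into $J$ equal blocks. Path $i$ is active in blocks $i,\dots,i+j-1$ modulo $J$. While active, it equals $b'$ at odd times and $a'$ at even times. Otherwise it rests at $x_\circ$.

Exactly $j$ paths are active at each time. By (12), the estimates alternate between $d/2$ and $-d/2$, which gives $n-1$ reversals. Every path satisfies
$$\ell(x^{(i)})\le nI'+O(1),\qquad I'=s'(\operatorname{artanh}b'-\operatorname{artanh}a').$$
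Thus $N(\eta)\ge\log(1/\eta)/I'-O(1)$. Since $I'$ can be made arbitrarily close to $I(z,r)$, the theorem follows. ∎

### A.3 Proof of Theorem 2

Work under $P_t$. The marginal law of $U$ has density $w=\pi_t/p(t|U)$ with respect to $P_t$, and $E(w-1)_+=E(1-w)_+=\delta_t$. The variables
$$v_+=\frac{\eta\,(w-1)_+}{\pi_t-\eta},\qquad v_-=\frac{\bar\eta\,(1-w)_+}{\bar\eta-\pi_t}$$
lie in $[0,1]$, have disjoint supports, and have means $\alpha$ and $\beta$. So $\alpha+\beta\le1$.

The left side of (3) is the maximum, over transforms $g$ of $f^t$ by fixed signs, of
$$M_tE[(w-1)g]=\frac{B_t}2\Big(\frac{E[v_+g]}\alpha+\frac{E[v_-(-g)]}\beta\Big).\tag{13}$$
Lemma 3(i) now gives (3).

For sharpness, take any martingale $f$ in $[-1,1]$ starting at $0$, with disjoint events $\mathcal E_+,\mathcal E_-$ of probabilities $\alpha,\beta$. Let $U_k$ record the information revealed at step $k$, with both events recorded in $U_n$. Call the resulting law $P_t$. Define
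$$w=1+\delta_t\big(\mathbb 1_{\mathcal E_+}/\alpha-\mathbb 1_{\mathcal E_-}/\beta\big).$$
Give $U$ the marginal law $w\,dP_t$. Set $p(t|U)=\pi_t/w\in\{\eta,\pi_t,\bar\eta\}$ and $E[Y|t,U]=(2t-1)M_tf_n$. This model has the required parameters, and (13) becomes
$$\frac{B_t}2\big(E[g|\mathcal E_+]-E[g|\mathcal E_-]\big).$$

It remains to choose the martingale and the events. By symmetry, assume $\alpha\le\beta$. We use two consequences of the definition of $\Phi_n$:
$$1\le\Phi_n(x)\le1+\log\tfrac1{2x}\le\tfrac1{2x}\quad(x\le\tfrac12),\qquad\tfrac{1-x}x\le\Phi_n(x)\le1\quad(x\ge\tfrac12).$$

*Case $\beta\ge1/2$.* Take the extremal martingale and event of Lemma 3(i) for $\mathcal E_+$. Choose $\mathcal E_-$ inside the complement by independent randomization. Since $Eg=0$,
$$-E[g|\mathcal E_-]=\frac{\alpha\,\Phi_n(\alpha)}{1-\alpha}=\Phi_n(1-\alpha)\ge0.$$
If $\alpha+\beta=1$, this gives equality in (3). Otherwise the shortfall is at most $\frac12B_t\Phi_n(\beta)\le B_t/2$.

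*Case $\beta<1/2$.* Reveal a fair coin with $U_1$. On heads, run the extremal martingale for probability $2\alpha$. On tails, run the negative of the one for probability $2\beta$. This achieves $\frac12B_t[\Phi_n(2\alpha)+\Phi_n(2\beta)]$.

For $x\le1/4$ we have $\Phi_n(x)-\Phi_n(2x)\le\log2$, because $\tanh$ is 1-Lipschitz. For $1/4<x<1/2$ the difference is at most $\frac1{2x}-\frac{1-2x}{2x}=1$. So the shortfall is at most $B_t$. ∎

### A.4 Proofs of the corollaries

*Proof of Corollary 1.* Here $\zeta<c$. For the lower bound, use Step 5 of Section A.2 with $q=\zeta$ and the single path $x_k=(-1)^{k-1}r$. Its length $\ell(x)$ is at most $2n\operatorname{artanh}r$.

For the upper bound, suppose there are $N$ reversals. Group the components of $U$ into $n=N+2$ blocks, possibly empty, by cutting at $k_0,\dots,k_N$. Apply Theorem 2 to each arm with $\bar\eta=1$. Then $\beta=D$, and $\Phi_n(D)$ is bounded in $n$.

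For small $\eta$ we have $\alpha\le1/2$. Inequality (5) with $\rho=r$ then gives
$$\Phi_n(\alpha)\le1+\kappa(n-1)+\gamma\log\frac1{2\alpha}=\kappa N+\gamma\log(1/\eta)+O(1).$$
Adding the two arms yields $2rN\le\kappa N+\gamma\log(1/\eta)+O(1)$. The result follows because $2r-\kappa=\gamma\log\frac{1+r}{1-r}$. ∎

*Proof of Corollary 2.* Under $P_t$, apply Lemma 3(ii) to $f_j=2E[Y|t,U_1,\dots,U_{k_j}]-1$, with
$$v=\alpha_t\frac{dP_{1-t}}{dP_t}\in[0,1],\qquad\alpha_t=\frac{\pi_{1-t}\,\eta}{\pi_t(1-\eta)}.$$
Since $\theta_{k_j}(t)-\theta_{k_{j-1}}(t)=\frac12\pi_{1-t}E_{P_{1-t}}[f_j-f_{j-1}]$, we obtain
$$d\le\sum_t\pi_{1-t}\tanh\frac{\log(2/\alpha_t)}{2m}\le\tanh\frac{\log(2(1-\eta)/\eta)}{2m}.$$
The second inequality uses the concavity of $\tanh$ on $[0,\infty)$ and $\sum_t\pi_{1-t}\log(\pi_t/\pi_{1-t})\le0$. Solving for $m$ gives (4).

For sharpness, use the models from Corollary 1 with $\bar y_t=M_t=1/2$ and Bernoulli $Y$. Then $W=D$. For every $D\in(d,1)$, these models have $\log(1/\eta)/\log\frac{D+d}{D-d}-O(1)$ reversals. Let $\eta\to0$ and then $D\to1$. ∎
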